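# Self-proximal distances are Bregman: a short proof without extra regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez, Correa and Marechal proved that sufficiently smooth self-proximal distances and induced proximal distances are Bregman. We give a short proof, based on the fact that the inequality defining these distances makes barycenters minimizers. It uses no second derivatives and no smoothness beyond the definition of a proximal distance. Thus, on the underlying open convex set, every induced proximal distance is the Bregman distance of a convex $C^1$ kernel, not necessarily strictly convex. For self-proximal distances the identity also holds when the first argument is on the boundary.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and convex. To solve

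$$\inf_{x\in\overline C} f(x), \tag{1}$$

the *Interior Proximal Algorithm* studied by Auslender and Teboulle [3] performs the steps

$$x^{k+1}\in\operatorname{Argmin}\{\lambda_k f(x)+d(x,x^k)\mid x\in\overline C\}, \tag{2}$$

where $\lambda_k>0$ and $d$ is a *proximal distance*. Progress is measured by an *induced proximal distance* $H$, whose main property is

$$\forall a,b,c\in C,\quad \langle c-b,\nabla_1 d(b,a)\rangle\le H(c,a)-H(c,b). \tag{3}$$

Here $\nabla_i$ denotes the gradient in the $i$-th variable. When $H=d$ is admissible, $d$ is called *self-proximal*. The three point identity [6] shows that Bregman distances satisfy (3) with $H=d$.

Alvarez, Correa and Marechal [2] established two converses.

- A self-proximal $d$ is Bregman if it is $C^1$ on $C\times C$ and $C^2$ in its first variable [2, Corollary 3.1].
- An induced $H$ is Bregman if $d$ is $C^4$ on $C\times C$ and $H$ is $C^1$ in its second variable [2, Theorem 3.2].

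Their proof expresses $\nabla_2H$ through the Hessian of $d$ and then applies a differential characterization of Bregman distances, obtained by integrating Hessians along segments. The second result also requires differentiating an integral formula for $H$ twice. Another characterization of Bregman distances is given in [5].

Our proof starts by averaging (3) over points $c$ with barycenter $b$. The left side cancels, so $d$ disappears from the problem. Under the hypotheses of [2], Fermat's rule then shows at once that $H(\cdot,y)-H(\cdot,y')$ is affine. Without those hypotheses, a telescoping sum does the same. We recover both theorems, including their statements on the boundary of $C$ and on $C^2$ kernels. The regularity hypotheses turn out to be unnecessary for obtaining a convex $C^1$ kernel.

The link between means and Bregman distances is well known in statistics. That a loss minimized in expectation by the mean has Bregman form goes back to Savage [10]. Multivariate versions are due to Banerjee, Guo and Wang [4], Abernethy and Frongillo [1] and, in great generality, Frongillo and Kash [8]. Theorem 2.1 below is an instance of that principle, which we do not claim as new. Our contribution is to connect it with (3) and to prove it directly in a few lines, using no result of those papers or of [2]. Adding two optimality inequalities and summing along a segment is a familiar device in mechanism design [9]. The choice of kernel $H(\cdot,y_0)$ and the role of affine differences already appear in [2], and the slope of the affine term is identified in a similar way in [7].

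Section 2 contains the definitions and the main argument. Section 3 deduces the Bregman representations.

## 2 Induced proximal distances

We work with the definitions of [3], in the form used in [2].

**Definition 2.1** *The class $\mathcal D(C)$ of **proximal distances** consists of the functions $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ such that, for every $y\in C$:*

- $(P_1)$ *$d(\cdot,y)$ is proper, lsc and convex, and is $C^1$ on $C$;*
- $(P_2)$ *$\operatorname{dom}d(\cdot,y)\subset\overline C$ and $\operatorname{dom}\partial d(\cdot,y)\subset C$;*
- $(P_3)$ *$d(u,y)\to+\infty$ as $\|u\|\to\infty$;*
- $(P_4)$ *$d(y,y)=0$.*

Since $y$ minimizes $d(\cdot,y)$, we always have $\nabla_1d(y,y)=0$ for $y\in C$.

**Definition 2.2** *Let $d\in\mathcal D(C)$. An **induced proximal distance** to $d$ is a function $H:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ that is finite on $C\times C$, satisfies $H(a,a)=0$ for $a\in C$, and satisfies (3). We then write $(d,H)\in\mathcal F(C)$. If $(d,d)\in\mathcal F(C)$, then $d$ is **self-proximal**.*

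**Theorem 2.1** *Let $(d,H)\in\mathcal F(C)$, fix $y_0\in C$ and put $h:=H(\cdot,y_0)$. There is a map $p:C\to\mathbb R^n$ such that*

$$\forall x,y\in C,\quad H(x,y)=h(x)-h(y)-\langle p(y),x-y\rangle. \tag{4}$$

**Proof.** Let $b,c_1,\dots,c_k\in C$ and $\alpha_1,\dots,\alpha_k\ge0$. Writing (3) for $c=c_i$, multiplying by $\alpha_i$ and adding gives

$$\sum_i\alpha_i(c_i-b)=0\quad\Longrightarrow\quad b\ \text{ minimizes }\ \sum_i\alpha_iH(c_i,\cdot)\ \text{ on } C. \tag{5}$$

Fix $x,z\in C$ and $\lambda\in[0,1]$, and let $m:=\lambda x+(1-\lambda)z$. We claim that

$$J:=\lambda H(x,\cdot)+(1-\lambda)H(z,\cdot)-H(m,\cdot)$$

is constant on $C$. Given $y\in C$, take $T>0$ so large that $w:=y+(y-m)/T\in C$. For $t\ge0$ put

$$b_t:=\frac{m+tw}{1+t}\in C,\qquad F_t:=H(m,\cdot)+tH(w,\cdot),$$

so that $b_0=m$ and $b_T=y$. Apply (5) to the points $m,w$ with weights $1,t$, and to the points $x,z,w$ with weights $\lambda,1-\lambda,t$. This shows that

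$$b_t\ \text{ minimizes both }\ F_t\ \text{ and }\ F_t+J\ \text{ on } C. \tag{6}$$

Hence, for all $s,t\ge0$,

$$\begin{aligned}J(b_t)-J(b_s)&\le F_t(b_s)-F_t(b_t)\\&\le F_t(b_s)-F_t(b_t)+F_s(b_t)-F_s(b_s)\\&=(t-s)\,[H(w,b_s)-H(w,b_t)].\end{aligned}$$

The last expression is symmetric in $s$ and $t$, so it bounds $|J(b_t)-J(b_s)|$. Summing over consecutive points of the grid $0,T/N,2T/N,\dots,T$ gives

$$|J(y)-J(m)|\le\frac TN\,[H(w,m)-H(w,y)].$$

Letting $N\to\infty$ proves the claim.

Now fix $y\in C$ and let $u:=H(\cdot,y)-h$. The equality $J(y)=J(y_0)$ reads $u(\lambda x+(1-\lambda)z)=\lambda u(x)+(1-\lambda)u(z)$. As $x,z,\lambda$ are arbitrary, $u$ is affine on $C$. Since $u(y)=-h(y)$, we obtain (4) by calling its gradient $-p(y)$. □

**Remark 2.1** *Both theorems of [2] assume that $H$ is $C^1$ in its second variable. In that case the claim is proved as soon as (6) is reached: $y$ minimizes both $F_T$ and $F_T+J$, so $\nabla J(y)=0$, and $y\in C$ was arbitrary. The estimates following (6) serve only to remove this assumption.*

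## 3 Bregman distances

**Definition 3.1** *Let $h$ be convex on $C$, and finite and $C^1$ there. The **Bregman distance** with kernel $h$ is*

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle, \tag{7}$$

*for $y\in C$ and every $x$ at which $h$ is defined, the value $h(x)=+\infty$ being allowed outside $C$.*

Kernels are often also required to be strictly convex and continuous on their domain. As in [2, Corollary 3.1], we obtain these properties when $d$ has them.

**Theorem 3.1** *Let $d\in\mathcal D(C)$ be self-proximal, fix $y_0\in C$ and put $h:=d(\cdot,y_0)$.*

*(a) The function $h$ is proper, lsc and convex on $\mathbb R^n$ and $C^1$ on $C$, with $\operatorname{dom}h\subset\overline C$ and $\operatorname{dom}\nabla h=C$, and*

$$d=D_h\quad\text{on }\ \mathbb R^n\times C.$$

*In particular, the kernel is $C^2$ on $C$ if $d(\cdot,y_0)$ is.*

*(b) Let $g$ be any proper, lsc, convex function on $\mathbb R^n$ that is $C^1$ on $C$, with $\operatorname{dom}g\subset\overline C$ and $d=D_g$ on $C\times C$. Then $d=D_g$ on $\mathbb R^n\times C$. If some $d(\cdot,y)$, $y\in C$, is finite and continuous on $\overline C$, then $\operatorname{dom}g=\overline C$ and $g$ is continuous on $\overline C$. If some $d(\cdot,y)$, $y\in C$, is strictly convex on $\overline C$, then so is $g$.*

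**Proof.** The listed properties of $h$ come from $(P_1)$ and $(P_2)$. Differentiate (4), with $H=d$, in $x$ at $x=y$. This gives $0=\nabla_1d(y,y)=\nabla h(y)-p(y)$, so $d=D_h$ on $C\times C$. It remains to prove (b), which with $g=h$ also completes (a).

Fix $y\in C$. The lsc convex functions $d(\cdot,y)$ and $D_g(\cdot,y)$ are finite and equal on $C$, and both are $+\infty$ outside $\overline C$. If $\varphi$ is either of them and $x\in\overline C$, lower semicontinuity and convexity give

$$\varphi(x)=\lim_{t\downarrow0}\varphi((1-t)x+ty).$$

The points $(1-t)x+ty$ lie in $C$ for $0<t\le1$, so the two functions agree at $x$, and hence on $\mathbb R^n$. Thus $g$ is the sum of $d(\cdot,y)$ and an affine function, which gives the remaining assertions. □

For a general induced proximal distance, no smoothness of $h$ is given in advance. It follows from a second use of (3).

**Theorem 3.2** *Let $(d,H)\in\mathcal F(C)$, fix $y_0\in C$ and put $h:=H(\cdot,y_0)$.*

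*(a) The function $h$ is convex and $C^1$ on $C$, and $H=D_h$ on $C\times C$.*

*(b) If $H(x,\cdot)$ is $C^1$ on $C$ for every $x\in C$, then $h$ is $C^2$ on $C$.*

*(c) If $H(\cdot,y)$ is finite and continuous on $\overline C$ for every $y\in C$, then every $C^1$ function $g:C\to\mathbb R$ with $H=D_g$ on $C\times C$ has a continuous extension $\bar g$ to $\overline C$, and $H=D_{\bar g}$ on $\overline C\times C$.*

**Proof.** (a) By (4) and $H\ge0$, the function $h$ has an affine minorant on $C$ touching it at any prescribed point. So $h$ is convex, hence continuous, on $C$. Substituting (4) in (3) gives

$$\langle c-b,\ \nabla_1d(b,a)-p(b)+p(a)\rangle\le H(b,a).$$

Fix $a\in C$ and $r>0$ such that $C$ contains the closed ball of center $a$ and radius $2r$. For $\|b-a\|\le r$, maximizing over $\|c-b\|\le r$ yields

$$r\,\|\nabla_1d(b,a)-p(b)+p(a)\|\le H(b,a). \tag{8}$$

As $b\to a$, we have $H(b,a)\to0$ by (4), and $\nabla_1d(b,a)\to0$ by $(P_1)$. So $p$ is continuous at $a$, and

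$$0\le H(b,a)\le H(b,a)+H(a,b)=\langle p(b)-p(a),b-a\rangle=o(\|b-a\|).$$

In view of (4), this says that $\nabla h(a)=p(a)$.

(b) For $x,x'\in C$, the function $\langle\nabla h(\cdot),x-x'\rangle=h(x)-h(x')-H(x,\cdot)+H(x',\cdot)$ is $C^1$ on $C$, and the vectors $x-x'$ span $\mathbb R^n$.

(c) The function $\bar g:=H(\cdot,y_0)+g(y_0)+\langle\nabla g(y_0),\cdot-y_0\rangle$ is continuous on $\overline C$ and equals $g$ on $C$. For $y\in C$, the functions $H(\cdot,y)$ and $D_{\bar g}(\cdot,y)$ are continuous on $\overline C$ and agree on $C$, hence on $\overline C$. □

The uniqueness statement of [2, Theorem 2.1] also holds without its regularity assumptions.

**Corollary 3.1** *Any two induced proximal distances to the same $d\in\mathcal D(C)$ coincide on $C\times C$.*

**Proof.** Let $h_1,h_2$ be their kernels. By (8) and the estimate after it,

$$\nabla h_i(b)-\nabla h_i(a)=\nabla_1d(b,a)+o(\|b-a\|)\quad\text{as } b\to a,\qquad i=1,2.$$

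So $\nabla h_1-\nabla h_2$ has zero derivative throughout $C$. Therefore $h_1-h_2$ is affine and $D_{h_1}=D_{h_2}$ on $C\times C$. □

**Remark 3.1** *We did not need the differential characterization [2, Theorem 3.1], but it follows in the same way. Let $F\ge0$ be $C^1$ on $C\times C$, $C^2$ in its first variable and zero on the diagonal. The characterization says that $F=D_h$ on $C\times C$ for a convex $C^2$ function $h$ if and only if*

$$\forall x,y\in C,\quad\nabla_2F(x,y)=-\nabla^2_{1,1}F(y,y)(x-y). \tag{9}$$

*Necessity follows by differentiating (7). Conversely, the right side of (9) is affine in $x$, so the function $J$ formed with $F$ in place of $H$ has zero gradient. The last paragraph of the proof of Theorem 2.1 then gives (4) for $F$, with the $C^2$ function $h=F(\cdot,y_0)$. Since $F\ge0$, this $h$ is convex and $p=\nabla h$. If each $F(\cdot,y)$ is finite and continuous on $\overline C$, the proof of Theorem 3.2(c) extends the identity to $\overline C\times C$.*
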